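# The Optimal Convergence Rate of an Adaptive Jacobian Controller Along Generic Periodic Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** With estimated-inertia feedback, Wang's adaptive controller for manipulators with uncertain kinematics and dynamics has the nominal convergence rate $\min\{\alpha,\lambda_c\}$, computed as if the parameters were known. We determine the best asymptotic rate that the adapting system can actually have. Consider an analytic, minimally parameterized manipulator with $n\ge2$ joints and $p\ge n+2$ dynamic parameters that satisfies an explicit rank condition. Along a generic smooth, nonsingular, periodic trajectory whose dynamic regressor has full row rank, the supremum of the rate of the dynamic loop over constant adaptation gains is exactly $n\lambda_c/(n+p)$. When the kinematic adaptation law uses $\beta=1$, the supremum for the task-space tracking error is exactly $\min\{\alpha,n\lambda_c/(n+p)\}$. The rates are local, and the nearly optimal gains depend on the trajectory and the true parameters.

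## I. Introduction

Adaptive control of manipulators was first developed for uncertain dynamics [2], [3] and later extended to uncertain kinematics [4]. Wang [1] proposed a scheme in which the kinematic and dynamic loops separate. Combining it with the feedback gain $\lambda_c\hat M(q)$ of Slotine and Li [3], he obtained the rate $\min\{\alpha,\lambda_c\}$ in the sense of certainty equivalence [1, Theorem 3]. Accordingly, he suggested taking $\alpha=\lambda_c=\gamma^*$ when a task requires the rate $\gamma^*$. This rate does not account for the motion of the estimates. We ask how much of it can be recovered by choosing the two constant adaptation gain matrices.

Exponential convergence under persistent excitation is classical [5], [6], and explicit lower bounds on the rate are available [7]. For gradient estimators, Chitour, Mason and Prandi [8] determined the order of the worst rate over a class of exciting signals. Jenkins *et al.* [9] showed that exponential estimates for adaptive control need not be uniform in the initial state. None of these results identifies the best rate for a given motion.

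The results closest to ours concern stabilization by rotation. Adding a suitable skew-symmetric term to a linear system can bring all its decay rates to, or arbitrarily close to, their mean [10]–[12]. There the skew-symmetric term may be chosen freely. In an adaptive controller it is generated by the time-varying regressor, and the gain supplies only a constant factor. For a manipulator, the regressor is further constrained by the equations of motion.

In this paper we show that this constant factor generically suffices. Under the assumptions of Section II, the results are as follows.

1. Along every periodic trajectory, the rate is at most $n\lambda_c/(n+p)$. This is an elementary consequence of Liouville's formula.
2. Along a generic smooth periodic trajectory whose dynamic regressor has full row rank, constant gains bring the rate of the dynamic loop arbitrarily close to this bound. This is the main result, and to our knowledge it is new even with known kinematics.
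3. For $\beta=1$ and the same trajectories, the optimal rate of the whole system is $\min\{\alpha,n\lambda_c/(n+p)\}$.

The proof uses gains of widely different sizes. These split the error space into $n$ rapidly rotating planes, each damped at the rate $\lambda_c/2$, and $p-n$ undamped directions. Transitions of Landau–Zener–Majorana type [13], [14] exchange directions at isolated instants. We arrange the exchanges into a single cycle of length $n+p$, so that every direction receives the same share of the damping. Composing such transitions with the phases accumulated between them is a technique from quantum interferometry [15]. We prove the version that we need.

## II. Kinematics and Dynamics

The manipulator is described by

$$\dot x=J(q)\dot q,\qquad M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\tag{1}$$

where $q\in\mathbb R^n$ is the joint position and $x=x(q)\in\mathbb R^n$ is the task-space position. We use the standard properties listed in [1].

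*Property 1:* $M$ is symmetric and positive definite, and $\dot M-2C$ is skew-symmetric.

*Property 2:* There are constant vectors $a_k$ and $a_d$, with $a_d\in\mathbb R^p$, such that $J(q)\xi=Y_k(q,\xi)a_k$ and $M\dot\xi+C\xi+g=Y_d(q,\dot q,\xi,\dot\xi)a_d$.

We call $y=(q,\dot q,\ddot q)\in\mathbb R^{3n}$ a *jet*, and write

$$Y(y)=Y_d(q,\dot q,\dot q,\ddot q),\qquad M_b(q)=\partial(Yb)/\partial\ddot q .$$

Thus $M_b$ is the inertia matrix of a possibly nonphysical parameter $b\in\mathbb R^p$, and $Yb$ is affine in $\ddot q$.

*Assumption 1:* The model is real analytic, and both parameterizations are minimal. That is, the columns of $Y_k$ are linearly independent as functions, and so are those of $Y$.

*Assumption 2:* At some jet $\bar y$, the matrix $Y$ has rank $n$, and its kernel contains vectors $b,b'$ such that $M_b$ is invertible and $M_{b'}$ is not a multiple of $M_b$.

Assumption 2 implies $n\ge2$ and $m:=p-n\ge2$. It is verified for standard models in Section VI.

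Fix $T>0$. A trajectory $q_d$ is *admissible* if it is smooth and $T$-periodic and $J(q_d(t))$ is always nonsingular. The desired task-space motion is $x_d=x(q_d)$. Let $\mathcal Q$ be the set of admissible trajectories along which $Y$ always has rank $n$. This set is open in the $C^\infty$ topology. A subset of $\mathcal Q$ is *residual* if it contains a countable intersection of open dense subsets. Residual sets are dense by Baire's theorem, and "generic" refers to such a set.

## III. Adaptive Control and Its Convergence Rate

Let $\Delta x=x-x_d$, $\dot q_r=\hat J^{-1}(\dot x_d-\alpha\Delta x)$ and $s=\dot q-\dot q_r$. The controller of [1, Section IV] is

$$
\begin{aligned}
\tau&=Y_d(q,\dot q,\dot q_r,\ddot q_r-\lambda_cs)\hat a_d,\\
\dot{\hat a}_d&=-\Gamma_dY_d^\top(q,\dot q,\dot q_r,\ddot q_r-\lambda_cs)s,\\
\dot{\hat a}_k&=\Gamma_kY_k^\top(q,\dot q_r)\big[(\beta/\alpha)\Delta\dot x+\Delta x\big].
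\end{aligned}\tag{2}
$$

Here $\alpha,\lambda_c>0$, $\beta\in[0,1]$, and $\Gamma_d,\Gamma_k$ are constant symmetric positive definite matrices.

Put $\Delta a_k=\hat a_k-a_k$ and $\Delta a_d=\hat a_d-a_d$. Near an admissible trajectory, $X=(\Delta x,\Delta a_k,s,\Delta a_d)$ obeys a smooth periodic equation with the equilibrium $X=0$. Its linearization is

$$
\begin{aligned}
\Delta\dot x&=-\alpha\Delta x-Y_k\Delta a_k+Js,&
\Delta\dot a_k&=\Gamma_kY_k^\top[(\beta/\alpha)\Delta\dot x+\Delta x],\\
M\dot s+Cs&=-\lambda_cMs+Y\Delta a_d,&
\Delta\dot a_d&=-\Gamma_dY^\top s,
\end{aligned}\tag{3}
$$

with coefficients evaluated along $q_d$.

The *rate* of a periodic linear system is $-T^{-1}\log\rho(P)$, where $\rho(P)$ is the spectral radius of its monodromy matrix. Let $r$ be the rate of (3), $r_d$ that of its second line, and $r_k$ that of its first line with $s=0$. Since (3) is block triangular,

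$$r=\min\{r_k,r_d\}.\tag{4}$$

This number is the decay rate of the tracking error itself.

*Lemma 1:* If $r>0$, then all solutions of (1), (2) starting sufficiently near $X=0$ satisfy

$$\limsup_{t\to\infty}t^{-1}\log|\Delta x(t)|\le-r,$$

with equality for almost every such initial state.

*Proof:* With $X$ in place of $\Delta x$, the inequality is the principle of linearized stability. Strict inequality occurs only on the strong stable manifold associated with the multipliers of modulus less than $e^{-rT}$ [16]. This manifold has positive codimension.

If a solution of (3) has $\Delta x\equiv0$, then $\Delta a_k$ is constant, hence zero because $r>0$. Then $s\equiv0$, so $\Delta a_d$ is constant and also zero. By finite dimensionality, there are an integer $l$ and $c_0>0$ such that $\max_{[0,lT]}|\Delta x|\ge2c_0|X(0)|$ for (3). Near zero, the nonlinear system therefore satisfies

$$\max_{[jT,(j+l)T]}|\Delta x|\ge c_0|X(jT)|$$

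for all $j\ge0$. Hence $\Delta x$ and $X$ have the same exponent. ∎

*Theorem 1:* Fix the manipulator and the period $T$, and suppose that Assumptions 1 and 2 hold.

1. For every admissible trajectory and all gains, $r\le r_d\le n\lambda_c/(n+p)$.
2. There is a residual set $\mathcal R\subset\mathcal Q$ such that, for every $q_d\in\mathcal R$ and every $\lambda_c>0$,
$$\sup_{\Gamma_d}r_d=\frac{n\lambda_c}{n+p}.$$
3. The set $\mathcal R$ can be chosen so that, for $\beta=1$, every $q_d\in\mathcal R$ and all $\alpha,\lambda_c>0$,
$$\sup_{\Gamma_k,\Gamma_d}r=\min\Big\{\alpha,\frac{n\lambda_c}{n+p}\Big\}.$$

*Proof of part 1:* Write $\lambda=\lambda_c$, $\Gamma_d=LL^\top$, $z=M^{1/2}s$, $\eta=L^{-1}\Delta a_d$ and $W=M^{-1/2}Y$. The dynamic loop becomes

$$\dot z=(\Omega-\lambda I)z+WL\eta,\qquad\dot\eta=-L^\top W^\top z,\tag{5}$$

where $\Omega=(\frac{d}{dt}M^{1/2}-M^{-1/2}C)M^{-1/2}$ is skew-symmetric by Property 1. Liouville's formula gives $\det P=e^{-n\lambda T}$, and $\rho(P)^{n+p}\ge|\det P|$. ∎

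Parts 2 and 3 are proved in Sections IV and V.

*Remark 1:* In the setting of part 3, adaptation gains giving $r>\gamma^*$ exist if and only if

$$\alpha>\gamma^*\quad\text{and}\quad\lambda_c>(1+p/n)\gamma^*.$$

The certainty-equivalence rule of [1] thus gives the correct threshold for $\alpha$. Each dynamic parameter raises the threshold for $\lambda_c$ by $\gamma^*/n$.

## IV. Performance of the Dynamic Loop

### A. Passage Through Zeros of the Regressor

Write $u\wedge v=uv^\top-vu^\top$. Let $e_1,e_2$ be orthonormal vectors spanning a plane $\mathcal P$, and let $u\perp\mathcal P$ be a unit vector. A *gate* with direction $u$ and value $\sigma$ is a rotation $S$ of $\operatorname{span}(e_1,e_2,u)$, extended by the identity, with $u^\top Su=\sigma$.

By the Euler-angle decomposition, $u$ and $\sigma$ determine a gate up to rotations of $\mathcal P$ on its two sides. Two values will be used.

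- Up to these rotations and signs, a gate of value $0$ exchanges $u$ with $e_1$. It can equally be written as an exchange of $u$ with $e_2$.
- A gate of value $-1$ reverses $u$ and acts on $\mathcal P$ as a reflection.

On a compact interval, consider

$$\dot\xi=\Big[e_1\wedge\big(\epsilon^{-2}f_\epsilon e_2+\epsilon^{-1}w\big)+\vartheta f\,e_1\wedge e_2+A\Big]\xi,\qquad f_\epsilon=f+\epsilon\tilde f,\tag{6}$$

with smooth coefficients, constant $\vartheta$, and $w(t)\perp\mathcal P$. Suppose that the zeros of $f$ are simple and interior, and that $\tilde f=0$ and $w\ne0$ at each of them. Suppose also that $A+A^\top\le0$ and that the block of $A$ on $\mathcal P$ is diagonal with trace $-\lambda$. Denote the block of $A$ on $\mathcal P^\perp$ by $A_\perp$.

*Lemma 2:* There is a universal continuous function $\sigma:[0,\infty)\to[-1,1]$, with $\sigma(0)=1$ and $\sigma(\kappa)\le-1+2\kappa^{-2}$, having the following property. Up to an error tending to zero with $\epsilon$, the transition matrix of (6) is the time-ordered product of these factors:

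1. at each zero of $f$, a gate with direction $w/|w|$ and value $\sigma(|w|/|\dot f|^{1/2})$;
2. on each interval $I$ between consecutive zeros or endpoints, the direct sum of the transition matrix of $A_\perp$ and $e^{-\lambda|I|/2}$ times a rotation of $\mathcal P$ through an angle $\gamma_I+\vartheta\int_If$.

The gates and the angles $\gamma_I$ may depend on $\epsilon$, but not on $A$ or $\vartheta$. The error is uniform for bounded $\vartheta$ and for $A$ bounded in $C^1$.

*Proof:* We first define $\sigma$. On $[-R,R]$, consider the model

$$\xi_1'=\varsigma\xi_2+\kappa\xi_3,\qquad\xi_2'=-\varsigma\xi_1,\qquad\xi_3'=-\kappa\xi_1,\tag{7}$$

with independent variable $\varsigma$. Its transition matrix is a gate, whose value we call $\sigma_R(\kappa)$.

We have $(\xi_3-\kappa\xi_2/\varsigma)'=\kappa\xi_2/\varsigma^2$. On any interval in $|\varsigma|\ge R$, the third row of the transition matrix is therefore $(0,0,1)+O(\kappa/R)$. By orthogonality, the same holds for the third column. Hence $\sigma_R$ converges locally uniformly to a continuous function $\sigma$, and $\sigma(0)=1$. Moreover,

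$$\left(\frac{\varsigma\xi_3-\kappa\xi_2}{\sqrt{\varsigma^2+\kappa^2}}\right)'=\frac{\kappa\,\xi_1'}{(\varsigma^2+\kappa^2)^{3/2}}.$$

For a unit solution, integration by parts bounds the integral of the right side by $2\kappa^{-2}$. Taking $\xi(-R)=(0,0,1)^\top$ and letting $R\to\infty$ gives $|\sigma(\kappa)+1|\le2\kappa^{-2}$.

Near a zero $t_*$ of $f$, put $t=t_*+\epsilon|\dot f(t_*)|^{-1/2}\varsigma$. For $|\varsigma|\le R$, the coefficients of (6) converge uniformly to those of (7), up to the sign of $\xi_2$. Here $\kappa=|w(t_*)|/|\dot f(t_*)|^{1/2}$, and $\xi_3$ is the coordinate along $w(t_*)$.

On the remaining intervals, put $\zeta=\epsilon w/f_\epsilon$. At distance $d$ from the zeros, $\zeta=O(\epsilon/d)$ and $\dot\zeta=O(\epsilon/d^2)$. Thus the supremum and total variation of $\zeta$ are $O(1/R)$. Choose a rotation $U(\zeta)$, smooth in $\zeta$ with $U(0)=I$, that fixes $e_1$ and takes $e_2$ to $(e_2+\zeta)/|e_2+\zeta|$. The coefficient matrix for $U^\top\xi$ is

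$$(\omega+\vartheta f)\,e_1\wedge e_2+A+E,\qquad\omega=\epsilon^{-2}f_\epsilon\sqrt{1+|\zeta|^2},\qquad\int\|E\|=O(1/R).$$

The flows are contractions, so omitting $U$ and $E$ causes an error $O(1/R)$.

Now factor out the rotation through $\int\omega$. This turns $A$ into $\operatorname{diag}(-\lambda I_2/2,A_\perp)$ plus terms with $C^1$-bounded amplitudes and phases $\pm\int\omega$, $\pm2\int\omega$. Away from the zeros, $1/\omega=O(\epsilon^2)$ in $C^1$. Integration by parts there, and boundedness near the zeros, show that the primitives of the oscillating terms tend uniformly to zero. A further integration by parts in the variation-of-constants formula shows that their effect on the transition matrix tends to zero.

Choosing first $R$ large and then $\epsilon$ small completes the proof. ∎

Fix $\kappa_*>0$ with $\sigma(\kappa_*)=0$.

The single constant $\vartheta$ will tune several angles, by the following observation. Suppose that $0<\ell_{j+1}<\delta\ell_j$ for $1\le j<k$, where $\delta<1/2$. Then, as $\vartheta$ ranges over a suitable bounded interval,

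$$(\pm\vartheta\ell_1,\dots,\pm\vartheta\ell_k)\ \text{comes within }4\pi\delta\text{ of every point of }(\mathbb R/2\pi\mathbb Z)^k\tag{8}$$

in each coordinate, for any fixed signs. To see this, set the last angle first. Then set the others in reverse order, changing $\vartheta$ by at most $2\pi/\ell_j$ at step $j$.

### B. Preparation of the Trajectory

The next lemma is an analytic form of the general position principle of projective geometry (cf. [17]).

*Lemma 3:* Let $V$ be an analytic $n\times p$ matrix function on a connected open set, with $n\ge2$. Suppose that $V$ has rank $n$ somewhere and that its columns are linearly independent functions. Then, for almost every $B=[b_1,\dots,b_{n-1}]$, the linear map

$$D_B:c\mapsto\det[VB,Vc]$$

from $\mathbb R^p$ to scalar functions is nonzero and has kernel $\operatorname{range}B$.

*Proof:* All these maps take values in the finite-dimensional span of the maximal minors of $V$. Their rank is maximal and positive outside a proper algebraic set. Take $B$ outside that set, and let $D_Bc=0$. On a ball where $VB$ has full column rank, $Vc=\sum\mu_iVb_i$ with analytic $\mu_i$.

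Replace $b_i$ by $b_i+hd$, with $d$ arbitrary. The rank of $D_B$ is constant for small $h$, so $c$ extends to a differentiable family $c(h)$ in the kernel. Differentiating at $h=0$ gives

$$-\mu_iD_Bd+D_Bc'(0)=0.$$

Multiplication by $\mu_i$ therefore preserves the nonzero finite-dimensional space $\operatorname{range}D_B$. By the Cayley–Hamilton theorem and analyticity, $\mu_i$ satisfies a polynomial equation with constant coefficients, so it is constant. Independence of the columns now gives $c=\sum\mu_ib_i$. ∎

We shall express $z$ in a smooth orthonormal frame $\nu_1,\dots,\nu_n$ with $\nu_i(t+T)=\pm\nu_i(t)$, and change the constant basis of $\mathbb R^p$. These changes preserve the form of (5).

*Lemma 4:* Let $\delta>0$. For a dense set of $q_d\in\mathcal Q$, there are such a frame, such a basis, and times $0=t_0<t_1<\dots<t_{p-2}<T/2$ with the following properties. Zeros are counted modulo $T$.

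(a) For $i<n$, the entries of $W$ below $f_i:=W_{ii}$ vanish. The only zero of $f_i$ is a simple zero at $t_i$, and
$$\int_{t_{i-1}}^{t_i}|f_i|<\delta\int_{T/2}^T|f_i|.$$

(b) The entries of the last row of $W$ span a space $\mathcal F$ of dimension $m+1$. Evaluations at the $m-1$ *nodes* $t_n,\dots,t_{p-2}$ are independent on $\mathcal F$.

(c) There are $\varphi_0,\varphi_1\in\mathcal F$ vanishing at all nodes, whose zeros at $t_{p-2}$ have orders exactly two and one, respectively. All other zeros of $\varphi_0$ are simple, and $\varphi_0(t_{n-1})\ne0$. The nodes are the only common zeros of $\varphi_0$ and $\varphi_1$.

(d) In the list of integrals of $|\varphi_0|$ over $[T/2,T],[t_{n-1},t_n],\dots,[t_{p-3},t_{p-2}]$, each is less than $\delta$ times its predecessor.

*Proof:* Start from any trajectory in $\mathcal Q$. We make finitely many perturbations by bump functions, each arbitrarily small in $C^\infty$. Such perturbations adjust finitely many derivatives at finitely many times independently. Once a time $t_i$ with $i<n$ has been treated, later perturbations are supported away from it. Each is small enough to preserve the open conditions already obtained.

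*Step 1: Generic parameter directions.* Apply Lemma 3 to $V=Y$. Let $\mathcal B$ consist of the matrices $B$ that satisfy its conclusion and for which

$$c\mapsto\big(D_Bc,\nabla_{\ddot q}D_Bc\big)(\bar y)\quad\text{has rank at least }3.\tag{9}$$

The failure of (9) is an algebraic condition on $B$. To show that $\mathcal B$ has full measure, it suffices to find one $B$ satisfying (9).

By Assumption 2, there is $\ell$ such that $\ell^\top M_b$ and $\ell^\top M_{b'}$ are independent. Choose $B$ with $\operatorname{range}Y(\bar y)B=\ell^\perp$. Then $D_Bb$ and $D_Bb'$ vanish at $\bar y$ and have independent gradients in $\ddot q$. Some $D_Bc$ does not vanish there, because $Y(\bar y)$ has rank $n$. This proves (9).

We choose $b_1,\dots,b_{n-1}$ successively. By Fubini's theorem, excluding a null set at each step ensures that almost every completion belongs to $\mathcal B$.

Suppose that $b_j,\nu_j$ have been chosen for $j<i$, where $i\le n$. Let $\Pi_i$ be the orthogonal projection onto the complement of $\nu_1,\dots,\nu_{i-1}$. For any interval $I$, a perturbation inside $I$ ensures that

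$$c\mapsto\int_I|\Pi_iWc|\quad\text{is a norm on }\mathbb R^p/\operatorname{span}(b_1,\dots,b_{i-1}).\tag{10}$$

Indeed, the existence of a completion in $\mathcal B$ shows that the maximal minors of $[Yb_1,\dots,Yb_{i-1},Yc]$ vanish identically only when $c$ lies in this span. Their values at finitely many suitable jets therefore determine $c$ modulo the span. By analyticity, such tuples of jets are dense, so we can make the trajectory pass through one.

*Step 2: Triangular form.* Let $i<n$, and arrange (10) for $I=[T/2,T]$. Choose $t_i>t_{i-1}$ so close to $t_{i-1}$ that

$$\int_{t_{i-1}}^{t_i}|\Pi_iWc|<\delta\int_{T/2}^T|\Pi_iWc|$$

for every nonzero class $c$.

For a dense set of jets, $\ker Y$ contains a vector with invertible inertia matrix. To see this, apply $\det(YY^\top)I-Y^\top\operatorname{adj}(YY^\top)Y$ to the vector $b$ of Assumption 2. The result lies in $\ker Y$, depends analytically on the jet, and has invertible inertia matrix at $\bar y$.

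We may thus arrange $W(t_i)\bar b=0$ with $M_{\bar b}$ invertible. By adjusting $q_d^{(3)}(t_i)$, we also arrange $\frac d{dt}(\Pi_iW\bar b)(t_i)\ne0$. Fix a small closed neighborhood of $t_i$ on which some component of this derivative does not vanish.

For every $b_i$ near $\bar b$, a small correction of $\ddot q_d(t_i)$, supported in that neighborhood, gives $W(t_i)b_i=0$. Then $t_i$ is the only zero of $\Pi_iWb_i$ in the neighborhood, and it is simple. Elsewhere the trajectory is unchanged. There $\Pi_iW$ has rank $n-i+1\ge2$, so the union over time of its kernels is a null set. Choose $b_i$ outside this set.

We can now write $\Pi_iWb_i=f_i\nu_i$, with $f_i$ smooth and $\nu_i$ a smooth unit vector. After $n-1$ steps, complete the frame and the basis. This gives (a).

*Step 3: The last row.* Using (10) with $i=n$, choose the nodes successively so that the inequalities in (d) hold for every nonzero member of $\mathcal F$. Also by (10), $\dim\mathcal F=m+1$. Away from $t_1,\dots,t_{n-1}$, the function $\nu_n^\top Wc$ equals $D_Bc$ along the trajectory, times a nonvanishing smooth factor independent of $c$. Near the nodes we may therefore work with the functions $D_Bc$ of the jet.

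We claim that two conditions hold for a dense open set of tuples of $m-1$ jets. First, the evaluations at these jets are independent. Second, on the two-dimensional space of functions vanishing at all of them, the $\ddot q$-gradient at each jet is injective.

By analyticity, it suffices to satisfy each requirement with one tuple. For the first, this follows from $\dim\operatorname{range}D_B=m+1$. For the second, take the jet in question to be $\bar y$. By (9), the functions whose value and gradient vanish there form a space of dimension at most $m-2$. The other $m-2$ jets can be chosen so that no nonzero member of this space vanishes at all of them.

Perturb the jets at the nodes into this set, which gives (b). Let $\varphi=(\varphi_0,\varphi_1)$ be a basis of the functions vanishing at the nodes. At each node $\partial\varphi/\partial\ddot q$ is onto $\mathbb R^2$. We can therefore adjust $\varphi,\dot\varphi,\ddot\varphi$ there successively through $\ddot q_d,q_d^{(3)},q_d^{(4)}$.

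Make $\dot\varphi$ and $\ddot\varphi$ independent at $t_{p-2}$, and change the basis so that $\dot\varphi_0(t_{p-2})=0$. Then make $\dot\varphi_0\ne0$ at the other nodes. Fix small closed neighborhoods of the nodes on which $\ddot\varphi_0$ (at $t_{p-2}$) or $\dot\varphi_0$ (at the others) does not vanish.

By the implicit function theorem, the same vanishing conditions can be restored for every nearby pair $(\varphi_0,\varphi_1)$ by a small correction supported in these neighborhoods. The function $\varphi_0$ has no additional zeros in them. Outside them the last row of $W$ is unchanged and nowhere zero. By Sard's theorem, almost every $\varphi_0$ has only simple zeros there, none at $t_{n-1}$. Almost every $\varphi_1$ is nonzero at these finitely many zeros. This proves (c), and (d) is preserved. ∎

### C. Selection of the Adaptation Gain

Call an $N\times N$ matrix $Z$ *cyclic at* the unit vector $v_1$ if there is a basis $v_1,\dots,v_N$ such that $v_1\perp v_2,\dots,v_N$ and $Zv_j\in\mathbb Rv_{j+1}$, with indices modulo $N$. Then $Z^N$ is scalar, so

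$$\rho(Z)=|\det Z|^{1/N}.\tag{11}$$

In the coordinates of Lemma 4, let $\Sigma_i$ be the system of the form (5) obtained by deleting the first $i-1$ rows and columns of $W$ and $\Omega$. Its *return map at* $t$ is its transition matrix over $[t,t+T]$, followed by the sign changes that identify the frames at the two ends.

*Lemma 5:* Fix $\Lambda>0$ and $0<\delta<1/2$, and let $q_d$ be as in Lemma 4. For each $i=n,\dots,1$, there is an invertible gain factor $L_i$ with the following property. For every $\lambda\in[0,\Lambda]$, the return map of $\Sigma_i$ at $t_{i-1}$ is within $O(\delta)$ of a matrix cyclic at the unit vector of $z_i$. The implied constant depends only on $n$, $p$ and $\Lambda T$.

*Proof:* We use downward induction on $i$.

*Step 1: The gates for $\Sigma_n$.* Put $t_{p-1}=t_{p-2}+h$. On $\mathcal F$, consider the following $m+1$ functionals: one that takes $\varphi_0$ to $1$ and $\varphi_1$ to $0$, the evaluations at $t_n,\dots,t_{p-2}$, and

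$$F\mapsto\frac{F(t_{p-1})-F(t_{p-2})}{h}.$$

By (b) and (c), these converge to a basis of $\mathcal F^*$ as $h\to0$. Let $f,F_1,\dots,F_{m-1},G$ be the dual basis. Then $f\to\varphi_0$ and $G\to\varphi_1/\dot\varphi_1(t_{p-2})$.

For small $h$, the zeros of $f$ are simple. They consist of the $m$ *main* zeros $t_n,\dots,t_{p-1}$ and a fixed number of *extra* zeros. No extra zero lies between $t_{p-2}$ and $t_{p-1}$ or at $t_{n-1}$. The functions

$$(H_1,\dots,H_m)=(F_1,\dots,F_{m-2},\,F_{m-1}-G/h,\,G/h)$$

satisfy $H_j(t_{n-1+l})=\delta_{jl}$. Define

$$w_j=\kappa_*|\dot f(t_{n-1+j})|^{1/2}H_j,$$

and choose $L_n$ so that the regressor of $\Sigma_n$, multiplied by $L_n$, is

$$\big((\epsilon^{-2}+\vartheta)f,\ \epsilon^{-1}w^\top\big).$$

Lemma 2 applies, with $e_1$ the unit vector of $z_n$, $e_2$ that of the first parameter coordinate, and $A_\perp=0$. Let $u_1,\dots,u_m$ be the remaining coordinate vectors. The $j$th main gate has direction $u_j$ and value $0$.

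At the last two main zeros, $|\dot f|=(c_1+o(1))h$, where $c_1=|\ddot\varphi_0(t_{p-2})|/2$. At an extra zero we therefore have

$$w=\kappa_*\sqrt{c_1/h}\,\big[G\,(u_m-u_{m-1})+o(1)\big].$$

There $G$ stays away from zero by (c), and $\dot f$ is bounded. As $h\to0$, each extra gate thus has value tending to $-1$ and direction tending to $\pm(u_m-u_{m-1})/\sqrt2$.

Fix $h$ so small that replacing all extra gates by gates with these limiting data causes a total error below $\delta$. Each then exchanges $u_{m-1}$ with $u_m$ and reflects $\mathcal P$. We also take $h$ small enough for (d) to hold for $f$, with $[t_{p-2},t_{p-1}]$ appended to the list.

*Step 2: The cycle for $\Sigma_n$.* Write the main gates, up to signs and rotations of $\mathcal P$, as the transpositions

$$(e_2\,u_1),\ \dots,\ (e_2\,u_{m-1}),\ (e_1\,u_m).\tag{12}$$

The main zeros divide $[t_{n-1},t_{n-1}+T]$ into $m+1$ arcs, the last of which contains $[T/2,T]$. For each arc, collect the orthogonal maps of $\mathcal P$ into one, including the rotations from the adjacent main gates. At an extra zero, $f$ changes sign and the gate reverses the orientation of $\mathcal P$. Hence the collected map depends on $\vartheta$ through a rotation by $\pm\vartheta\int_{\rm arc}|f|$.

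Take $\epsilon$ so small that the error in Lemma 2 is below $\delta$ for $\lambda\in[0,\Lambda]$ and for $\vartheta$ in the interval required by (8). By (8), we can choose $\vartheta$ so that each collected map is within $O(\delta)$ of a diagonal matrix, with one exception. If the number of extra zeros is even, we make the last map nearly antidiagonal, which adds the transposition $(e_1\,e_2)$.

The return map is now within $O(\delta)$ of a weighted permutation matrix. The extra transpositions $(u_{m-1}\,u_m)$ commute with all the others except the last two in (12), and none occurs between those two. Up to conjugation, they therefore cancel in pairs.

What remains is (12), together with exactly one of $(e_1\,e_2)$ and $(u_{m-1}\,u_m)$. In both cases these transpositions are the edges of a spanning tree on the $m+2$ coordinate vectors. Their product is a single cycle, since each successive edge merges two cycles [18]. This proves the assertion for $i=n$.

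*Step 3: From $\Sigma_{i+1}$ to $\Sigma_i$.* Let $v_1$ be the unit vector of $z_{i+1}$. The regressor $W_i$ of $\Sigma_i$ has full row rank, so there is $c$ with

$$W_i(t_i)c=\kappa_*|\dot f_i(t_i)|^{1/2}v_1.$$

Set

$$L_i=\begin{bmatrix}\epsilon^{-2}+\vartheta&0\\0&L_{i+1}\end{bmatrix}+\epsilon^{-1}\,[\,c,\ 0\,],$$

with new parameters $\epsilon$ and $\vartheta$. This matrix is invertible for small $\epsilon$ and bounded $\vartheta$.

Apply Lemma 2 on $[t_{i-1},t_{i-1}+T]$. Take $e_1$ to be minus the unit vector of the first parameter coordinate, $e_2$ the unit vector of $z_i$, $f=f_i$, and $W_ic=\tilde fe_2+w$. The block $A_\perp$ is the coefficient matrix of $\Sigma_{i+1}$. There is one gate, at $t_i$, with direction $v_1$ and value $0$.

Write this gate, up to rotations of $\mathcal P$, as a signed exchange $S$ of $e_1$ and $v_1$. By (a) and (8), we can choose $\epsilon$ and then $\vartheta$ so that the return map is

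$$\operatorname{diag}(d_2Q,\Phi_2)\;S\;\operatorname{diag}(d_1I_2,\Phi_1)+O(\delta).$$

Here $0<d_1,d_2\le1$, and $Q$ exchanges $e_1$ and $e_2$ up to signs. The matrix $\Phi_1$ is the transition matrix of $\Sigma_{i+1}$ from $t_{i-1}$ to $t_i$, and $\Phi_1\Phi_2$ is the return map of $\Sigma_{i+1}$ at $t_i$.

By induction, $\Phi_1\Phi_2=Z+O(\delta)$, where $Z$ is cyclic with a basis $v_1,\dots,v_N$. Since $\|\Phi_1^{-1}\|\le e^{\Lambda T}$, we may replace $\Phi_2$ by $\Phi_1^{-1}Z$. The exchange $S$ fixes $v_2,\dots,v_N$, because they are orthogonal to $v_1$ and $\mathcal P$. The resulting matrix acts on lines by

$$e_2\to e_1\to\Phi_1^{-1}v_2\to\dots\to\Phi_1^{-1}v_N\to\Phi_1^{-1}v_1\to e_2.$$

It is therefore cyclic at $e_2$. The choice of $L_i$ is the same for all $\lambda\in[0,\Lambda]$. ∎

*Proof of Theorem 1, part 2:* For an integer $k\ge1$, let $\mathcal U_k$ be the set of $q_d\in\mathcal Q$ for which some $\Gamma_d$ satisfies

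$$r_d>\frac{n\lambda}{n+p}-\frac1k\quad\text{for all }\lambda\in[0,k].$$

This set is open, by continuity of the monodromy matrix and its spectral radius.

The function $P\mapsto\rho(P)-|\det P|^{1/(n+p)}$ is uniformly continuous on bounded sets, and it vanishes on cyclic matrices by (11). The monodromy matrix of (5) is a contraction with determinant $e^{-n\lambda T}$. Lemmas 4 and 5, with $\Lambda=k$ and $\delta$ sufficiently small, therefore show that $\mathcal U_k$ is dense. Together with part 1, this proves the assertion on $\bigcap_k\mathcal U_k$. ∎

## V. Performance of the Kinematic Loop

For $\beta=1$ and $s=0$, the first line of (3) becomes

$$\Delta\dot x=-\alpha\Delta x-Y_k\Delta a_k,\qquad\Delta\dot a_k=-\alpha^{-1}\Gamma_kY_k^\top Y_k\Delta a_k.\tag{13}$$

Thus $r_k$ is the smaller of $\alpha$ and the rate of the second equation. The following auxiliary lemma shows that the second equation need not limit the rate.

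*Lemma 6:* Let $V$ be an analytic matrix function on a compact interval, whose columns are linearly independent functions. An invertible constant $L$ can be chosen so that the transition matrix of

$$\dot\eta=-L^\top V^\top VL\eta$$

over this interval has arbitrarily small norm.

*Proof:* We have $\frac d{dt}|\eta|^2=-2|VL\eta|^2$. We may therefore pass to subintervals, and we consider solutions with $|\eta|\le1$.

*Step 1: A model.* On $[-R,R]$, let $\eta'=-\chi\chi^\top\eta$, where $\chi=(\varsigma,\kappa)^\top$ and $\eta(-R)=(0,1)^\top$. For $\kappa=0$ we have $\eta_2(R)=1$.

For $\kappa=1$, put $v=(-1,\varsigma)^\top/|\chi|$. Then $(v^\top\eta)'=\chi^\top\eta/|\chi|^3$. Since $\int(\chi^\top\eta)^2\le1/2$, the Cauchy–Schwarz inequality bounds the change of $v^\top\eta$ by $\sqrt{3\pi/16}<1$. Its initial value is $-1+O(1/R)$, and its final value is $\eta_2(R)+O(1/R)$. Hence $\eta_2(R)<0$ for large $R$, and some $\kappa_R\in(0,1)$ gives $\eta_2(R)=0$.

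*Step 2: One row.* Let $V$ have $l+1$ entries. Their Wronskian is nonzero somewhere. On a short interval around such a point, a nonzero combination of them has at most $l$ zeros, counted with multiplicity. Choose interior points $t_0,\dots,t_l$ and the basis $H_0,\dots,H_l$ with $H_i(t_j)=\delta_{ij}$. The zeros of $H_0$ are exactly $t_1,\dots,t_l$, and they are simple. Take

$$VL=(\epsilon^{-3/2}H_0,\ \epsilon^{-1/2}w^\top),\qquad w_j=\kappa_R|\dot H_0(t_j)|^{1/3}H_j.$$

Under $t=t_j+\epsilon|\dot H_0(t_j)|^{-2/3}\varsigma$ with $|\varsigma|\le R$, the equation converges to the model in the coordinates $(\pm\eta_0,\eta_j)$.

On the remaining intervals, $\zeta=\epsilon w/H_0$ has supremum and total variation $O(1/R)$. Writing $\eta=(\eta_0,\bar\eta)$ and $e=\eta_0+\zeta^\top\bar\eta$, we find

$$\tfrac d{dt}(\bar\eta-\zeta\eta_0)=-\dot\zeta\eta_0,\qquad\dot e=-\epsilon^{-3}H_0^2(1+|\zeta|^2)e+\dot\zeta^\top\bar\eta.$$

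Each of these intervals thus has transition matrix $\operatorname{diag}(0,I_l)+O(1/R)+o(1)$. Between two such projections, the limiting passage at $t_j$ annihilates $\eta_j$ and preserves the other components of $\bar\eta$. The full product is $O(1/R)+o(1)$. Choose $R$ large and then $\epsilon$ small.

*Step 3: Several rows.* On a subinterval of constant rank, express $V$ in an analytic orthonormal basis of its range. This preserves $V^\top V$, so we may assume full row rank. If one row remains, Step 2 applies.

Otherwise choose $B$ by Lemma 3, and pass to a subinterval where $F=VB$ has full column rank. Let $\ell$ be an analytic unit normal to its range, and complete $B$ to a basis $[B,B']$. By Lemma 3, the entries of $\ell^\top VB'$ are independent. Apply Step 2 to this row, obtaining $L'$.

Write $VB'L'=FH+\ell\psi$, where $\psi=\ell^\top VB'L'$, and take $L=[\epsilon^{-1}B,\ B'L']$. The two blocks of $\eta$ satisfy

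$$\dot\eta_1=-\epsilon^{-2}F^\top F\eta_1+O(\epsilon^{-1}),\qquad\tfrac d{dt}(\eta_2-\epsilon H^\top\eta_1)=-\psi^\top\psi\eta_2+O(\epsilon).$$

As $\epsilon\to0$, the transition matrix tends to the direct sum of zero and the small matrix from Step 2. ∎

*Proof of Theorem 1, part 3:* By Assumption 1 and analyticity, perturbing finitely many jets makes the columns of $Y_k(q_d,\dot q_d)$ independent functions of time. This condition is open, so it holds for a dense set of trigonometric polynomials $q_d$.

For these trajectories, Lemma 6 with $\Gamma_k/\alpha=LL^\top$ makes the rate of the second equation of (13) arbitrarily large. Hence the set $\mathcal V_j\subset\mathcal Q$ on which some gain makes this rate exceed $j$ is open and dense. It does not depend on $\alpha$.

Put $\mathcal R=\bigcap_j(\mathcal U_j\cap\mathcal V_j)$. On $\mathcal R$ we have $\max_{\Gamma_k}r_k=\alpha$. The two gains can be chosen independently, so (4) and part 2 complete the proof. ∎

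## VI. Examples

### A. A Two-Link Arm With an Unknown Tool

For a horizontal two-link arm, use the absolute angles $\psi_1=q_1$ and $\psi_2=q_1+q_2$. The kinetic energy is

$$\tfrac12a_1\dot\psi_1^2+\tfrac12a_2\dot\psi_2^2+\mu\,\dot\psi_1\dot\psi_2,\qquad\mu=a_3\cos q_2+a_4\sin q_2.$$

Here $n=2$ and $p=4$, as in the simulations of [1]. With $\mu'=d\mu/dq_2$,

$$Ya=\begin{bmatrix}\ddot\psi_1&0&\ddot\psi_2&\dot\psi_2^2\\0&\ddot\psi_2&\ddot\psi_1&-\dot\psi_1^2\end{bmatrix}(a_1,a_2,\mu,\mu')^\top .$$

The parameterization is minimal, and the rank is two whenever $\ddot q\ne0$. Thus $\mathcal Q$ contains all admissible trajectories with nonvanishing acceleration, and these are dense.

At $q_2=0$ and $\dot\psi=\ddot\psi=(1,1)^\top$, the kernel contains $b=(-1,1,0,1)^\top$ and $b'=(-1,-1,1,0)^\top$, with

$$M_b=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad M_{b'}=\begin{bmatrix}-1&1\\1&-1\end{bmatrix}.$$

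Assumption 2 therefore holds. With $\alpha=\lambda_c=10$, the nominal rate is $10$. No constant adaptation gains give $r>10/3$, and for $\beta=1$ the supremum is $10/3$ along a generic admissible trajectory.

### B. Arms With Unknown Rotor Inertias

Consider a model satisfying Assumption 1 whose $i$th equation contains an unknown multiple of $\ddot q_i$, for every $i$. Thus there are vectors $c_i$ such that $Yc_i$ is $\ddot q_i$ times the $i$th unit vector. Suppose that at some state the Coriolis and gravity regressor $Y(q,\dot q,0)$ has rank at least two and no zero row.

Choose $c,c'$ so that $d=Y(q,\dot q,0)c$ has no zero entry and $d'=Y(q,\dot q,0)c'$ is not a multiple of $d$. At $\ddot q=h(1,\dots,1)^\top$ with $h\neq0$, the matrix $Y$ has rank $n$. Its kernel contains

$$b=c-h^{-1}\sum_i(Yc)_ic_i$$

and the vector $b'$ defined likewise from $c'$. As $h\to0$, we have $hM_b\to-\operatorname{diag}d$ and $hM_{b'}\to-\operatorname{diag}d'$. Hence Assumption 2 holds.

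The rank of $Y$ can drop only where two accelerations vanish, or where $\ddot q_i$ and the $i$th row of $Y$ vanish together. These analytic sets have codimension at least two. By jet transversality, $\mathcal Q$ is dense among the admissible trajectories. Theorem 1 thus applies to a generic admissible trajectory of any such arm, whether planar or spatial.

## VII. Conclusion and Discussion

Under Assumptions 1 and 2, we have determined the optimal local convergence rate of the controller of [1] with $\beta=1$, along generic trajectories in $\mathcal Q$. The kinematic loop can attain its certainty-equivalence rate. The dynamic loop can approach the fraction $n/(n+p)$ of its certainty-equivalence rate and cannot exceed it. Since (5) is also the linearized dynamic loop when the kinematics are known, part 2 of Theorem 1 applies to that case as well.

The theorem identifies a performance limit, and it does not provide a practical tuning rule. The constructed gains are large and ill-conditioned, and they depend on the trajectory and the true parameters. Any rate below the optimum persists under sufficiently small changes of these data, but we have not estimated that tolerance. We have also not determined whether the supremum is attained, which trajectories are exceptional, or the optimal kinematic rate for $\beta<1$.
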